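\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\F{{\mathcal F}}
\def\Swin{S_{\rm win}}
\def\one{{\mathbf 1}}

\begin{document}

\title{A Short Proof of the Window Flow Control Bounds for I.I.D. and
Positively Correlated Two-State Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the moment-generating function bounds of
Shekaramiz, Liebeherr, and Burchard (Reference \cite{SLB}) for
discrete-time window flow control with a fixed window and a fixed feedback
delay. The service is either i.i.d. or modulated by a stationary,
positively correlated two-state Markov chain. In both models, the bound
follows by induction from the same two-term recursion.
\end{abstract}

\section{Introduction}

In the network calculus, a server under window flow control can be replaced
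by an open-loop server whose service process $\Swin$ is given by a
subadditive closure \cite{Agrawal,CCLT}. The closure is a minimum of
infinitely many convolutions, and is therefore hard to estimate when the
service is random. Shekaramiz, Liebeherr, and Burchard \cite{SLB} obtained
such an estimate. For a window $w>0$ and a feedback delay of $d\ge1$ time
slots, their main result \cite[Theorems 2 and 3, Corollary 4]{SLB} is
\begin{equation}\label{eq:main}
E\bigl[e^{-\theta \Swin(s,t)}\bigr]\le
\bigl(m^d+d e^{-\theta w}\bigr)^{\lfloor (t-s)/d\rfloor}
\qquad(\theta>0).
\end{equation}
If the amounts of service $c_k\ge0$ in the time slots are i.i.d., then
$m=E[e^{-\theta c_k}]$. If they are modulated by a stationary two-state
Markov chain whose transition probabilities satisfy $p_{01}+p_{10}<1$, then
$m$ is the larger eigenvalue of a $2\times2$ matrix.

The proof in \cite{SLB} expands the closure into a minimum over placements
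of delay intervals. It prunes the placements by an induction, counts the
remaining ones, and sums their contributions. For Markov-modulated service,
it also develops correlation inequalities for the service in an arbitrary
set of time slots \cite[Lemmas 5--7]{SLB}. We know of no other proof of
Eq.~\eqref{eq:main}. Beck and Schmitt \cite{BS} treat general service in the
loop, and derive different bounds from its deviation from subadditivity.

In this paper, we prove Eq.~\eqref{eq:main} without expanding the closure.
A look at the last time slot shows that $\Swin$ is a minimum of two terms.
This leads to the inequality
\[
z_t\le m\,z_{t-1}+e^{-\theta w}z_{t-d}\,,
\]
where $z_t$ is an expectation for i.i.d. service, and the norm of a
conditional expectation for Markov-modulated service. An induction and the
inequality of arithmetic and geometric means finish the proof. The pruning
and the counting are not needed, and the correlation inequalities are
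replaced by the symmetry of a $2\times2$ matrix. No result of \cite{SLB} is
used.

The individual tools are known. Chang \cite{Chang96} used exponentials to
turn max-plus recursions into linear inequalities. Larsson et al.
\cite{Larsson} obtained effective capacities of retransmission schemes from
characteristic roots of recurrences. Our norm adapts the operator method of
Le\'on and Perron \cite{LP} for Hoeffding bounds on Markov chains, as
developed by Fan, Jiang, and Sun \cite{FJS} and simplified by Kachaiev
\cite{Kachaiev}. Our contribution is to apply these tools to the recursion
for $\Swin$.

Sec.~\ref{sec:calculus} fixes the notation, and Sec.~\ref{sec:recursion}
derives the recursion. Secs.~\ref{sec:vbr} and~\ref{sec:markov} prove
Eq.~\eqref{eq:main} for the two service models. Sec.~\ref{sec:conclusions}
concludes.

\section{Bivariate Network Calculus}\label{sec:calculus}

We use the discrete-time setting of \cite{ChangBook,SLB}. Let $\F$ be the
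set of functions $f(s,t)\in[0,\infty]$, defined for integers $0\le s\le t$,
that are non-decreasing in $t$. Let $\F_o$ be the subset with $f(t,t)=0$.
For $f\in\F_o$ we put $f(s,t)=0$ when $t<s$. We write $\wedge$ for the
pointwise minimum, and
\[
f\otimes g\,(s,t)=\min_{s\le\tau\le t}\{f(s,\tau)+g(\tau,t)\}
\]
for the convolution. It is associative and distributes over infima. Its
neutral element $\delta$ equals $0$ for $s=t$ and $\infty$ for $s<t$. The
subadditive closure $f^*=\delta\wedge f\wedge(f\otimes f)\wedge\cdots$
therefore satisfies
\begin{equation}\label{eq:closure}
f^*=\delta\wedge(f^*\otimes f)\,.
\end{equation}
If $f,g\in\F$ and $g(t,t)$ does not depend on $t$, then $f\otimes g\in\F$.
Indeed, when $t$ grows by one, no term of the minimum decreases, and the new
term $f(s,t+1)+g(t+1,t+1)$ is at least $f(s,t)+g(t,t)$.

As in the moment-generating function calculus \cite{Fidler}, a random
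service process $S\in\F_o$ is described by
$M_S(-\theta,s,t)=E[e^{-\theta S(s,t)}]$ for $\theta>0$. Its effective
capacity \cite{WuNegi} is
$\gamma_S(-\theta)=\liminf_{t\to\infty}-\frac1{\theta t}\log M_S(-\theta,0,t)$.

\section{A Recursion for the Feedback Analysis}\label{sec:recursion}

\subsection{Model description}

A network with service process $S\in\F_o$ admits at most $w>0$ units of
unacknowledged traffic. Acknowledgements take an integer number $d\ge1$ of
time slots. The feedback path is represented by
\[
\Delta(s,t)=\begin{cases}w & t-s\le d\,,\\ \infty & t-s>d\,,\end{cases}
\]
which is written $\delta_d\otimes\delta^{+w}$ in \cite{SLB}. By
monotonicity, $f\otimes\Delta\,(s,t)=f(s,t-d)+w$ for every $f\in\F_o$. The
equivalent service process is defined as in \cite[Eq.~(13)]{SLB} by
\[
\Swin=G\otimes S\,,\qquad\text{where } G=(S\otimes\Delta)^*\,.
\]
It lies in $\F_o$, since it is an infimum of convolutions of $S$ and
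$\Delta$, and $\Swin\le S$. Eq.~\eqref{eq:closure} reads
$G=\delta\wedge(\Swin\otimes\Delta)$, that is,
\begin{equation}\label{eq:G}
G(s,s)=0\,,\qquad G(s,t)=\Swin(s,t-d)+w\quad(t>s)\,.
\end{equation}

\subsection{The service process of the feedback system}

Our first lemma says that, in each time slot, the service is limited either
by the server or by the window.

\begin{lemma}\label{lem:recursion}
Let $S(s,t)=\sum_{k=s}^{t-1}c_k$ with $c_k\ge0$. Then, for $t>s$,
\begin{equation}\label{eq:recursion}
\Swin(s,t)=\min\bigl\{\Swin(s,t-1)+c_{t-1}\,,\ \Swin(s,t-d)+w\bigr\}\,.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\Swin(s,t)=\min_{s\le\tau\le t}\{G(s,\tau)+S(\tau,t)\}$. The terms
with $\tau<t$ give the first entry, because $S(\tau,t)=S(\tau,t-1)+c_{t-1}$.
The term with $\tau=t$ gives the second, by Eq.~\eqref{eq:G}.
\end{IEEEproof}

\medskip
In both service models the sequence $(c_k)$ is stationary, so we may take
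$s=0$. Fix $\theta>0$, and set
\[
q=e^{-\theta w}\,,\qquad Z_t=e^{-\theta\Swin(0,t)}\le 1\,.
\]
Then $Z_t=1$ for $t\le0$, and $Z_t$ is a function of $c_0,\dots,c_{t-1}$ for
$t\ge1$. The exponential turns the minimum in Eq.~\eqref{eq:recursion} into
a maximum, which is at most the sum:
\begin{equation}\label{eq:Z}
Z_t\le e^{-\theta c_{t-1}}Z_{t-1}+qZ_{t-d}\qquad(t\ge1)\,.
\end{equation}
The next lemma solves the deterministic version of this inequality.

\begin{lemma}\label{lem:scalar}
For $m>0$, let $\rho$ be the unique positive solution of
\begin{equation}\label{eq:rho}
m\rho^{-1}+q\rho^{-d}=1\,.
\end{equation}
If $z_t=1$ for $t\le0$, and $z_t\le mz_{t-1}+qz_{t-d}$ for $t\ge1$, then
\[
\min\{1,z_t\}\ \le\ \min\{1,\rho\}^{t}\ \le\ (m^d+dq)^{\lfloor t/d\rfloor}
\qquad(t\ge0)\,.
\]
\end{lemma}

\begin{IEEEproof}
The first inequality is trivial if $\rho\ge1$. If $\rho<1$, then
$z_t\le\rho^t$ holds for $t\le0$, and by induction
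$z_t\le m\rho^{t-1}+q\rho^{t-d}=\rho^t$ for $t\ge1$.

For the second, Eq.~\eqref{eq:rho} and the inequality of arithmetic and
geometric means give
\[
d(\rho^d-q)=d\,m\rho^{d-1}\le m^d+(d-1)\rho^d\,,
\]
that is, $\rho^d\le m^d+dq$. Now use
$\min\{1,\rho\}^t\le(\rho^d)^{\lfloor t/d\rfloor}$.
\end{IEEEproof}

\section{Variable Bit Rate Service with Feedback}\label{sec:vbr}

A variable bit rate (VBR) server has $S(s,t)=\sum_{k=s}^{t-1}c_k$ with
i.i.d. non-negative $c_k$. The following theorem contains
\cite[Theorem 2]{SLB}.

\begin{theorem}\label{thm:vbr}
Consider a VBR server with window $w>0$ and feedback delay $d\ge1$. For
$\theta>0$, let $m=E[e^{-\theta c_0}]$, and let $\rho$ be given by
Eq.~\eqref{eq:rho}. Then, for $0\le s\le t$,
\begin{equation}\label{eq:bound}
M_{\Swin}(-\theta,s,t)\ \le\ \min\{1,\rho\}^{t-s}\ \le\
\bigl(m^d+de^{-\theta w}\bigr)^{\lfloor (t-s)/d\rfloor}\,.
\end{equation}
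\end{theorem}

\begin{IEEEproof}
Let $z_t=E[Z_t]\le1$. Since $c_{t-1}$ is independent of $Z_{t-1}$,
Eq.~\eqref{eq:Z} gives $z_t\le mz_{t-1}+qz_{t-d}$. Apply
Lemma~\ref{lem:scalar}.
\end{IEEEproof}

\section{Markov-Modulated Service with Positive Time Correlations}
\label{sec:markov}

Let $(X_k)$ be a stationary Markov chain on $\{0,1\}$ with transition matrix
$T=(p_{ij})$ and distribution $\pi=(\pi_0,\pi_1)$. Stationarity means that
$\pi_0p_{01}=\pi_1p_{10}$, so the chain is reversible. Let $(c_k^0)$ and
$(c_k^1)$ be i.i.d. non-negative sequences, independent of each other and of
the chain. A two-state Markov-modulated server has
$S(s,t)=\sum_{k=s}^{t-1}c_k$, where $c_k=c_k^i$ if $X_k=i$. The On-Off
server with peak rate $P$ is the case $c_k^0=0$, $c_k^1=P$. Put
\[
H=\begin{pmatrix}E[e^{-\theta c_0^0}]&0\\0&E[e^{-\theta c_0^1}]\end{pmatrix},
\]
and let $m_+$ be the larger eigenvalue of $TH$, the matrix called
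$L(-\theta)$ in \cite{SLB}. As $TH$ has non-negative entries, $m_+$ is its
spectral radius.

\subsection{A norm for the time correlations}

We measure column vectors $f=(f(0),f(1))^\top$ by
\[
\|f\|^2=E[f(X_0)f(X_1)]=f^\top Qf\,,\qquad
\text{where } Q=\Pi T\,,\quad \Pi={\rm diag}(\pi_0,\pi_1)\,.
\]
Inequalities between vectors are entrywise, and $\one=(1,1)^\top$.

\begin{lemma}\label{lem:norm}
If $p_{01}+p_{10}<1$ and $\pi_0,\pi_1>0$, then $\|\cdot\|$ is a norm, and
\begin{enumerate}
\item $0\le f\le g$ implies $\|f\|\le\|g\|$;
\item $\|\one\|=1$ and $\pi f\le\|f\|$;
\item $\|Tf\|\le\|f\|$ and $\|HTf\|\le m_+\|f\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The matrix $Q$ is symmetric by reversibility. It has non-negative entries
and determinant $\pi_0\pi_1(1-p_{01}-p_{10})>0$. Hence
$\langle f,g\rangle=f^\top Qg$ is an inner product, and Part~1 holds. Part~2
follows from $\langle\one,f\rangle=\pi f$ and the Cauchy--Schwarz
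inequality.

For every diagonal matrix $K$, the matrix $QKT=T^\top\Pi KT$ is symmetric.
Thus $KT$ is self-adjoint for this inner product, and its operator norm
equals its spectral radius. This radius is $1$ for the stochastic matrix
$T$, and $m_+$ for $HT=H(TH)H^{-1}$, which proves Part~3.
\end{IEEEproof}

\medskip
{\em Remark.} The norm $\|f\|$ is the $L^2(\pi)$ norm of $T^{1/2}f$. The
same square root is used in \cite[Lemma 2]{Kachaiev}, which reproves a lemma
of \cite{FJS}.

\subsection{Bounds for a Markov-modulated server with feedback}

The next theorem contains \cite[Theorem 3]{SLB} and its extension
\cite[Corollary 4]{SLB}. Increments of either sign are treated in
Corollary~\ref{cor:leftover}.

\begin{theorem}\label{thm:markov}
Consider a stationary two-state Markov-modulated server with
$p_{01}+p_{10}<1$, window $w>0$, and feedback delay $d\ge1$. Then, for
$\theta>0$ and $0\le s\le t$, Eq.~\eqref{eq:bound} holds with $m=m_+$ and
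the corresponding $\rho$ from Eq.~\eqref{eq:rho}.
\end{theorem}

\begin{IEEEproof}
Assume first that $\pi_0,\pi_1>0$. Let $u_t(i)=E[Z_t\mid X_{t-1}=i]$ for
$t\ge1$, and $u_t=\one$ for $t\le0$. For $t,\ell\ge1$,
\[
E[Z_{t-\ell}\mid X_{t-1}=i]=(T^\ell u_{t-\ell})(i)\,.
\]
Indeed, both sides equal $1$ if $t\le\ell$. Otherwise, $Z_{t-\ell}$ and
$X_{t-1}$ are independent given $X_{t-\ell-1}$, and
$\Pr(X_{t-\ell-1}=j\mid X_{t-1}=i)=(T^\ell)_{ij}$ by reversibility.

Given $X_{t-1}=i$, the factor $e^{-\theta c_{t-1}}$ is independent of
$Z_{t-1}$ and has mean $H_{ii}$. Conditioning Eq.~\eqref{eq:Z} on $X_{t-1}$
therefore gives
\[
0\le u_t\le HTu_{t-1}+q\,T^du_{t-d}\,.
\]
By Lemma~\ref{lem:norm}, the numbers $z_t=\|u_t\|$ equal $1$ for $t\le0$,
and for $t\ge1$ they satisfy
\[
z_t\le m_+z_{t-1}+qz_{t-d}\,,\qquad E[Z_t]=\pi u_t\le z_t\,.
\]
Since also $E[Z_t]\le1$, Lemma~\ref{lem:scalar} gives the claim.

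In the remaining case, $\pi_i=p_{ii}=1$ for one state $i$. The server is
then a VBR server with $E[e^{-\theta c_0}]=H_{ii}$. This is an eigenvalue of
the triangular matrix $TH$, so $H_{ii}\le m_+$, and the proof of
Theorem~\ref{thm:vbr} applies with $m=m_+$.
\end{IEEEproof}

\medskip
This completes the proof of Eq.~\eqref{eq:main}. We add the two applications
that accompany it in \cite{SLB}. Taking logarithms in Eq.~\eqref{eq:bound}
and using $\rho^d\le m^d+dq$, we obtain a bound on the effective capacity
$\gamma_{\rm win}$ of $\Swin$.

\begin{corollary}\label{cor:capacity}
In the setting of Theorem~\ref{thm:vbr} or Theorem~\ref{thm:markov}, let
$\gamma=-\frac1\theta\log m$. Then
\[
\gamma_{\rm win}(-\theta)\ \ge\ -\frac1\theta\log\rho\ \ge\
\gamma-\frac1{d\theta}\log\bigl(1+de^{\theta(d\gamma-w)}\bigr)\,.
\]
\end{corollary}

The second application is to leftover service. There, $c_k$ is the capacity
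in slot $k$ minus the cross traffic arriving in that slot, and can be
negative.

\begin{corollary}\label{cor:leftover}
Let $(c_k)$ and $m$ be as in Theorem~\ref{thm:vbr} or
Theorem~\ref{thm:markov}, except that negative values of $c_k$ are allowed,
provided that $E[e^{-\theta c_0}]$, respectively $H$, is finite. Then
Eq.~\eqref{eq:bound} holds for every service process $S\in\F_o$ with
$S(s,t)\ge\sum_{k=s}^{t-1}c_k$ for all $s\le t$.
\end{corollary}

\begin{IEEEproof}
The hypotheses are preserved by a time shift, so let $s=0$. Define $W_t=0$
for $t\le0$, and $W_t=\min\{W_{t-1}+c_{t-1},\,W_{t-d}+w\}$ for $t\ge1$. We
show by induction that $\Swin(0,t)\ge W_t$, which is clear for $t\le0$. If
it holds before time $t$, then Eq.~\eqref{eq:G} gives $G(0,\tau)\ge W_\tau$
for $0\le\tau\le t$. Hence
\[
G(0,\tau)+S(\tau,t)\ \ge\ W_\tau+\sum_{k=\tau}^{t-1}c_k\ \ge\ W_t\,,
\]
and we minimize over $\tau$.

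The variables $e^{-\theta W_t}$ satisfy Eq.~\eqref{eq:Z}. The proofs of the
theorems thus provide numbers $z_t\ge E[e^{-\theta W_t}]$ that meet the
hypotheses of Lemma~\ref{lem:scalar}, since that step does not use the sign
of $c_k$. As $\Swin\ge0$, we get $M_{\Swin}(-\theta,0,t)\le\min\{1,z_t\}$,
and the lemma applies.
\end{IEEEproof}

\medskip
{\em Remark.} The condition $S\in\F_o$ belongs to the definition of a
service process. The signed sum and its positive part need not satisfy it.
The smallest $S$ covered by the corollary is the running maximum
$\max_{s\le v\le t}\sum_{k=s}^{v-1}c_k$.

\subsection{Quality of the bounds}

Eq.~\eqref{eq:rho} implies $\rho>m$. For $d\ge2$, the inequality of
arithmetic and geometric means in Lemma~\ref{lem:scalar} is therefore
strict. The first bound of Corollary~\ref{cor:capacity} is then strictly
larger than the second, which is that of
\cite[Corollaries 1(b) and 3]{SLB}.

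The correlation hypothesis cannot be omitted from Theorem~\ref{thm:markov}.
Take an On-Off server with $p_{01}=p_{10}=1$ and $P=2w$, and let $d=1$. Then
$m_+=q$, and Lemma~\ref{lem:recursion} gives $\Swin(0,2)=w$.
Eq.~\eqref{eq:bound} would state that $q\le(2q)^2$, which is false for
$q<1/4$.

\section{Conclusions}\label{sec:conclusions}

We have derived the bounds of \cite{SLB} for i.i.d. service and for
positively correlated two-state service from one two-term recursion. The
recursion takes the place of the enumeration of delay intervals, and a
quadratic form takes the place of the correlation inequalities. The argument
relies on a fixed window, a fixed delay, and a service process that is
additive or bounded below by an additive one. We have not addressed random
delays, variable windows, or nested feedback loops.

\end{document}
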